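# What is Agreement Worth? Imitation and Minimax Regret in Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic individuals with a single round of memory repeatedly choose between two actions. Between choices each observes at most one other individual. Sampling is symmetric and behavior cannot be conditioned on one's position in the population. We show that reinforcement in round two followed by proportional imitation attains equilibrium minimax regret in every such finite population, whatever its size and whoever observes whom. Among symmetric linear rules that do not change after round three, only one way of imitating has this property. When observation is mutual and the population is connected, maximal regret converges to an explicit number that depends only on the population size $N$ and is asymptotically $0.139/N$.

## 1 Introduction

Someone who finds that a neighbor made the same choice as she did may stay with it even though both of them just did badly. This paper asks how much such agreement is worth when the two may have been copying each other.

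Our starting point is Schlag (2004). Individuals face the same unknown choice between two actions, remember only the last round, and minimize maximal regret in the next round given the behavior of others. Schlag shows that imitation from round three on is an equilibrium in an infinite population, where own and observed action are independent. By a separate calculation he obtains the same for two individuals. One step of that calculation holds with equality: in the worst case, an individual who sees agreement together with two zero payoffs is exactly indifferent about switching.

This equality leaves no slack. In a larger finite population two individuals may agree because they copied the same third person, or because an old choice has returned along a cycle. Can agreement then be worth less than two payoffs, so that imitation breaks down? And does it matter which of the imitation rules that are equivalent in an infinite population is used?

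We allow any population size and any symmetric sampling procedure, which may change from round to round. Individuals choose their rule without knowing their position. Our findings are as follows.

(i) Under proportional imitation, agreement is never worth less than two payoffs, in a sense made precise in Lemma 3. Reinforcement in round two followed by proportional imitation therefore attains equilibrium minimax regret in every population (Proposition 4). Among populations in which everyone always observes someone, the two that Schlag studied are the best and the worst in each round (Proposition 5).

(ii) Suppose that observation is mutual. When each payoff is a binary signal of the same accuracy, the population splits into independent random clans, and a clan of $k$ members is worth exactly $k$ payoffs (Proposition 6). In any connected population of size $N$, maximal regret converges to

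$$R_N=\max_{0\le\Delta\le1}\ \frac{\Delta(1-\Delta)^N}{(1+\Delta)^N+(1-\Delta)^N}.$$

No symmetric rule that is imitative from round three does better (Proposition 7). The values $1/8$ and $0.0674$ found by Schlag for one and for two individuals are $R_1$ and $R_2$.

(iii) The choice of rule matters. Consider symmetric linear rules that are the same in all rounds from three on. Such a rule is an equilibrium in every population only if, from round three, it adopts the observed action with probability $(1-x)y$, where $x$ is own and $y$ is observed payoff (Proposition 8). In particular, Schlag's favorite rule, which uses proportional reviewing, fails in some finite populations.

Why does (i) hold? Copying makes two individuals more alike, but they copy in response to payoffs, and this makes their agreement informative. We show that the second effect always pays for the first. That alone is not enough, because two zero payoffs are overwhelming evidence in problems where payoffs are almost always high. So we also show that under proportional imitation the worst case can be found among problems with low payoffs. The rules excluded in (iii) allow the worst case to move to high payoffs.

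Symmetric sampling and the proportional imitation rule come from Schlag (1998), who studies whether payoffs increase and does not consider regret. Celis et al. (2017), Su et al. (2019) and Lazarsfeld and Alistarh (2023) bound the performance of related protocols in finite populations, Su et al. on general regular graphs. They do not ask whether an individual wishes to follow the protocol. Best responses are central in Banerjee and Fudenberg (2004) and Huang et al. (2024), but there individuals have a prior. We know of no earlier result on equilibrium minimax regret in this model for a finite population of more than two.

Several tools are borrowed. The saddle point method is due to Savage (1951), and the reduction to binary payoffs follows Schlag (2004). With binary payoffs, proportional imitation is a biased voter model, and Lemma 1 is an additive representation in the sense of Harris (1978). The clans are modeled on the random clusters of Fortuin and Kasteleyn (1972). The martingale in Proposition 7 is the gambler's ruin argument by which fixation probabilities are shown not to depend on geography (Maruyama, 1974).

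Section 2 contains the model. Section 3 treats, in this order, equilibrium, mutual sampling and alternative rules. Section 4 concludes.

## 2 Populations and Rules

There are two actions $A$ and $B$. A *decision-problem* $\psi=(P_A,P_B)$ consists of two payoff distributions on $[0,1]$, with means $a$ and $b$. Payoffs are drawn independently across individuals and rounds. The problem is *Bernoulli* if payoffs lie in $\{0,1\}$, and we then identify it with $(a,b)$. Its *mirror* is obtained by exchanging the labels of the actions.

A *population* consists of positions $1,\dots,N$ and random maps $\sigma_1,\sigma_2,\dots$ from positions to positions. The maps are independent of each other, of payoffs and of the individuals' randomization. After round $n$ the individual in position $i$ observes the action and payoff in position $\sigma_n(i)$. If $\sigma_n(i)=i$ she observes no one. Throughout, *sampling is symmetric*:

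$$\Pr(\sigma_n(i)=j)=\Pr(\sigma_n(j)=i)\quad\text{for all } i,j,n. \tag{1}$$

Examples are independent uniform sampling, random matching, and any fixed schedule of pairwise meetings. Another is any undirected graph in which each neighbor is observed with one common probability. Sampling is *mutual* if $\sigma_n(\sigma_n(i))=i$ always holds.

A *rule* $f=(f^{(n)})_n$ specifies a mixed action for round one. For round $n\ge2$ it specifies a mixed action as a measurable function of own action and payoff in round $n-1$ and of what was then observed. A rule is *symmetric* if it does not depend on the labels of the actions, and *linear* if it is affine in each payoff separately. It is *imitative* in round $n$ if it changes action only after observing the other action.

An individual selects her rule before being placed in a uniformly drawn position. This corresponds to Schlag's entry and exit scenario. When all positions are alike, as under uniform sampling, knowing one's position would make no difference. Suppose all have used $f$ before round $n$ and she uses $h$ in round $n$. Her *(interim-)regret* $r_n(\psi,h)$ is $\max\{a,b\}$ minus her expected payoff in round $n$. The rule $f$ attains *equilibrium minimax regret* if, for every $n$, $f^{(n)}$ minimizes $\sup_\psi r_n(\psi,h)$ among all $h$.

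We call a rule *cautious* if it behaves as follows. In round one it tosses a fair coin. In round two it repeats own action with probability equal to own payoff and switches otherwise. From round three it is imitative. With own payoff $x$, it then adopts a different action that was observed to yield $y$ with probability $g(x,y)$, where

$$g(x,y)-g(y,x)=y-x,\qquad 0\le g(x,y)\le(1-x)y. \tag{2}$$

The smallest such $g$ is the *proportional imitation rule* $\max\{0,y-x\}$. The largest is its linearization $(1-x)y$, which is the only linear one. On binary payoffs they all coincide: switch if and only if $(x,y)=(0,1)$.

By symmetry we may assume $a\ge b$, and we do so unless a mirror is mentioned. Let

$$\Delta=a-b,\qquad p=\tfrac12(1+\Delta),\qquad \bar p=1-p .$$

Note that $p^2-\bar p^2=\Delta$. We call the Bernoulli problem $(p,\bar p)$ *central*. In a central problem each payoff is a signal that points to the better action with probability $p$.

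Let $s_i^n\in\{0,1\}$ indicate that position $i$ chooses $A$ in round $n$. Under a cautious rule the $s_i^2$ are independent with mean $p$, in every decision-problem. Let $q_n$ be the probability that our individual chooses $B$ in round $n$, so that her regret is $\Delta q_n$. Let $Q^n_{CD}$ be the probability that she chooses $C$ in round $n$ and then observes someone who chose $D$. By (1), $Q^n_{AB}=Q^n_{BA}$. The first part of (2) therefore gives

$$q_{n+1}=q_n-\Delta Q^n_{AB}\qquad(n\ge2). \tag{3}$$

## 3 Equilibrium Minimax Regret

### 3.1 Preliminaries

In Sections 3.1 to 3.3 everyone uses the same cautious rule unless stated otherwise. We write $s$ for the profile in some round $n\ge2$, $s'$ for the next profile and $\sigma$ for $\sigma_n$.

In a Bernoulli problem let $\alpha=a(1-b)$ and $\beta=b(1-a)$. These are the probabilities of switching to $A$ and to $B$ upon observing the other action. We have $\alpha-\beta=\Delta$ and, by the inequality of arithmetic and geometric means,

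$$\alpha\le p^2,\qquad \beta\le\bar p^2,\qquad \alpha\bar p^2-\beta p^2=\Delta(\bar p^2-\beta)\ge0. \tag{4}$$

All three hold with equality in a central problem.

Binary payoffs can be generated by drawing a type for each position in each round, independently of everything else. With probability $b$ the position is *lucky* and earns 1. With probability $1-a$ it is *unlucky* and earns 0. With probability $\Delta$ it earns 1 if and only if it chooses $A$.

**Lemma 1** *Consider a Bernoulli problem and let $j=\sigma(i)\ne i$. If $i$ is lucky or $j$ is unlucky then $s_i'=s_i$. If $i$ is unlucky and $j$ is lucky, which has probability $\beta$, then $s_i'=s_j$. Otherwise, which has probability $\Delta$, $s_i'=\max\{s_i,s_j\}$.*

**Proof.** A switch requires payoff 0 for $i$ and payoff 1 for $j$. This is impossible in the first case and certain in the second. In the third case at least one of the two has the action-dependent type, and the required payoffs occur if $(s_i,s_j)=(0,1)$ but not if $(s_i,s_j)=(1,0)$. ∎

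Next we locate the worst case.

**Lemma 2** *For each decision-problem there is a Bernoulli problem $(\tilde a,\tilde b)$ with $\tilde a-\tilde b=\Delta$ and $\tilde a+\tilde b\le1$ in which every position is at least as likely to choose $B$ in every round.*

**Proof.** Let $X\sim P_A$ and $Y\sim P_B$ be independent. The function $t(1-\Delta-t)$ vanishes at $t=0$ and equals $b(1-a)$ at $t=\min\{b,1-a\}$. By (2), $0\le Eg(X,Y)\le b(1-a)$. So there is $\tilde b\le\min\{b,1-a\}$ such that, with $\tilde a=\tilde b+\Delta$,

$$Eg(X,Y)=\tilde b(1-\tilde a),\qquad Eg(Y,X)=\tilde a(1-\tilde b).$$

Then $\tilde a\le a$, $\tilde b\le b$ and $\tilde a+\tilde b\le1$. Mark expectations in the new problem by a tilde. For a set $S$ of positions let $\chi_S(s)=\prod_{i\in S}(1-s_i)$. We claim that

$$E[\chi_S(s')\mid s,\sigma]\le\tilde E[\chi_S(s')\mid s,\sigma]. \tag{5}$$

Let $U$ be the set of $A$-players in $S$. Both sides vanish unless each member of $U$ observes a $B$-player, so assume this and let $V=\sigma(U)$. Form two kinds of groups. For each $k\in V$ take the members of $U$ who observe $k$. For each $A$-player $k\notin U$ take the $B$-players in $S\setminus V$ who observe $k$. These groups, each together with its $k$, are pairwise disjoint.

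The event $\chi_S(s')=1$ requires that everyone switches in groups of the first kind and that no one switches in groups of the second kind. These requirements are independent across groups. In the Bernoulli problem they are also sufficient. Indeed, they force payoff 0 on $U$ and payoff 1 on $V$, so no other $B$-player in $S$ can switch.

Consider a group of $m\ge1$ members. Given the payoff of $k$, its members switch independently with a common probability $Z$.

- For the first kind, $Z\le1-a\le1-\tilde a$ and $EZ=\tilde b(1-\tilde a)$. So $EZ^m\le\tilde b(1-\tilde a)^m$.
- For the second kind, $Z\le1-b\le1-\tilde b$ and $EZ=\tilde a(1-\tilde b)$. By convexity $E(1-Z)^m\le1-\tilde a+\tilde a\,\tilde b^m$.

Both bounds are attained in the Bernoulli problem. This proves (5).

By Lemma 1, in the Bernoulli problem $\chi_S(s')=\chi_{S'}(s)$ for a random set $S'$ that is independent of $s$. So the right side of (5) is a convex combination of functions $\chi_{S'}(s)$, with weights that do not depend on $s$. As $s^2$ has the same law in both problems, induction yields $E\chi_S(s^n)\le\tilde E\chi_S(s^n)$ for all $S$ and all $n\ge2$. Now take $S=\{i\}$. ∎

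The next lemma says that the odds carried by the agreement of any two individuals are at least those carried by two independent signals of accuracy $p$.

**Lemma 3** *In a Bernoulli problem, for all $n\ge2$ and $i\ne j$, we have $\Pr(s_i^n=1)\ge p$ and*

$$\bar p^2\Pr(s_i^n=s_j^n=1)\ \ge\ p^2\Pr(s_i^n=s_j^n=0).$$

**Proof.** Both statements hold with equality in round two, and we proceed by induction. By Lemma 1, $s_i'\ge s_k$ for some $k\in\{i,\sigma(i)\}$ that is determined by $\sigma$ and the types, and hence is independent of $s$. This gives the first statement.

Let $\varphi(1,1)=\bar p^2$, $\varphi(0,0)=-p^2$ and $\varphi(0,1)=\varphi(1,0)=0$. This function is nondecreasing. We assume $E\varphi(s_k,s_l)\ge0$ for all $k\ne l$ and must show $E\varphi(s_i',s_j')\ge0$. We split the expectation according to $\sigma$ and show that each part is nonnegative.

*Case 1: $\{i,\sigma(i)\}$ and $\{j,\sigma(j)\}$ are disjoint.* Then $\varphi(s_i',s_j')\ge\varphi(s_k,s_l)$ for distinct $k,l$ that are independent of $s$.

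*Case 2: $i$ and $j$ observe each other.* If they agree, nothing changes. If they disagree, the conditional expectation of $\varphi(s_i',s_j')$ is $\alpha\bar p^2-\beta p^2\ge0$. Either way it is at least $\varphi(s_i,s_j)$.

*Case 3: exactly one of the two observes the other.* Say $\sigma(i)=j$ and $\sigma(j)\ne i$. If $i$ is lucky or $j$ is unlucky, then $s_i'=s_i$ and $s_j'\ge s_l$ for some $l\ne i$, and we argue as in Case 1. Otherwise $j$ is not unlucky, so $s_j'\ge s_j$. By Lemma 1 these remaining types contribute at least

$$\beta\,\varphi(s_j,s_j)+\Delta\,\varphi(\max\{s_i,s_j\},s_j).$$

By (1), the event with $i$ and $j$ interchanged has the same probability. So we may add the two corresponding expressions. Their sum is $2\alpha\varphi(s_i,s_j)$ if $s_i=s_j$, and $\alpha\bar p^2-\beta p^2\ge0$ otherwise. Thus it is always at least $2\alpha\varphi(s_i,s_j)$.

*Case 4: both observe the same third position $k$.* We claim that

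$$E[\varphi(s_i',s_j')\mid s,\sigma]\ \ge\ (1-\alpha-\beta)\,\varphi(s_i,s_j)+\tfrac{\alpha+\beta}{2}\big(\varphi(s_i,s_k)+\varphi(s_j,s_k)\big).$$

The coefficients are nonnegative by (4), so the claim suffices. Equality holds if all three agree. The other possibilities are as follows.

- If $s_i\ne s_j$, the left side is $\alpha\bar p^2$ when $s_k=1$ and $-\beta p^2$ when $s_k=0$. The claim follows from $\beta\le\frac12(\alpha+\beta)\le\alpha$.
- If $s_i=s_j=1$ and $s_k=0$, both switch with some probability $w\le\beta\le\bar p^2$. The left side is $(1-2\beta)\bar p^2-w\Delta$ and the right side is $(1-2\beta)\bar p^2-\bar p^2\Delta$.
- If $s_i=s_j=0$ and $s_k=1$, both switch with some probability $w\le\alpha\le p^2$. The left side is $-(1-2\alpha)p^2-w\Delta$ and the right side is $-(1-2\alpha)p^2-p^2\Delta$. ∎

### 3.2 Equilibria

**Proposition 4** *Every cautious rule attains equilibrium minimax regret in every finite population with symmetric sampling.*

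Since the same rule works everywhere, an individual needs to know neither the size of the population nor how it is connected.

**Proof.** For each round we exhibit a Bernoulli problem $\psi^*$ that maximizes the regret of the cautious rule. We then show that the rule minimizes the average of regret in $\psi^*$ and in its mirror. The maximal regret of any $h$ is at least its average regret in these two problems, so this suffices.

Let $\Pr(o)$ be the probability in $\psi^*$ of an observation $o$, which includes own action and payoff. Let $\bar o$ be $o$ with the action labels exchanged. The average regret of $h$ is

$$\tfrac{\Delta}{2}\sum_o\big[\Pr(o)\,h(o)_B+\Pr(\bar o)\,h(o)_A\big].$$

So it is enough to check that $\Pr(o)\ge\Pr(\bar o)$ whenever the cautious rule chooses $A$ after $o$.

In round one take $\psi^*=(1,0)$, where every mixed action has average regret $1/2$. In round two regret is $\Delta(1-\Delta)/2$, and we take $\psi^*=(3/4,1/4)$. Own action and payoff give a likelihood ratio of 3 in favor of the action that the rule chooses. Any observed action and payoff are independent of these and give a ratio of at least $1/3$.

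Now consider round $n+1\ge3$. By Lemma 2 and continuity, regret is maximized by a Bernoulli problem $\psi^*$ with $a+b\le1$. Let $\ell_C(x)$ be the probability that action $C$ yields $x$. Then

$$p\,\ell_A(x)\ge\bar p\,\ell_B(x)\qquad\text{for }x\in\{0,1\}. \tag{6}$$

This is clear for $x=1$. For $x=0$ the difference between the two sides is $\Delta(1-a-b)/2$.

If she chose $A$ and observed $A$, then (6) and Lemma 3 give

$$Q^n_{AA}\,\ell_A(x)\ell_A(y)\ \ge\ Q^n_{AA}\,(\bar p/p)^2\,\ell_B(x)\ell_B(y)\ \ge\ Q^n_{BB}\,\ell_B(x)\ell_B(y),$$

as required. If she chose $A$ and observed no one, use (6) once together with the first statement of Lemma 3.

Finally, suppose that own and observed action differ, and recall that $Q^n_{AB}=Q^n_{BA}$. With equal payoffs, $o$ and $\bar o$ are equally likely. With unequal payoffs, the odds are $\alpha:\beta$ in favor of the action that yielded 1, which is the action that the rule chooses. ∎

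Let $v_n$ denote maximal regret in round $n$. By Lemma 2 it is the same for all cautious rules. Define functions of $\Delta$ by $z_2=w_2=\bar p$ and

$$z_{n+1}=z_n-\Delta z_n(1-z_n),\qquad w_{n+1}=\bar p^2+2p\bar p\,w_n .$$

By (3), $z_n$ is the value of $q_n$ in an infinite population.

**Proposition 5** *Let $n\ge2$. In every population, $v_n\ge\max_\Delta\Delta z_n$. If everyone always observes someone, then $v_n\le\max_\Delta\Delta w_n$, with equality when $N=2$.*

**Proof.** In the Bernoulli problem $(\Delta,0)$ we have

$$E[\chi_S(s')\mid s,\sigma]=\chi_S(s)\prod_{k\in\sigma(S)\setminus S}\big(1-\Delta+\Delta(1-s_k)\big).$$

Expand the product and use $|\sigma(S)|\le|S|$. By induction, $E\chi_S(s^n)\ge z_n^{|S|}$ for all $S$. Hence $q_n\ge z_n$.

For the upper bound it suffices to consider Bernoulli problems. Insert $Q^n_{BB}=q_n-Q^n_{AB}$ and $Q^n_{AA}=1-q_n-Q^n_{AB}$ into Lemma 3 to obtain

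$$\Delta Q^n_{AB}\ge(p^2+\bar p^2)q_n-\bar p^2 .$$

With (3) this gives $q_{n+1}\le\bar p^2+2p\bar p\,q_n$. If $N=2$ and the problem is central, only Case 2 of Lemma 3 occurs, and it preserves equality. ∎

We record the asymptotics of the lower bound for later use. The recursion for $z_n$ is an Euler scheme for the logistic equation, and $z_n\le\frac12(1-\Delta/2)^{n-2}$. Hence

$$n\Delta z_n-\frac{n\Delta}{1+e^{n\Delta}}\to0\quad\text{uniformly in }\Delta\text{ as }n\to\infty. \tag{7}$$

The function $t/(1+e^t)$ has a unique maximizer $t^*$ on $[0,\infty)$. It solves $t^*=1+e^{-t^*}$, so $t^*\approx1.278$, and the maximum is $t^*-1$.

### 3.3 Mutual Sampling

Under mutual sampling the value of agreement can be described exactly.

**Proposition 6** *Assume that sampling is mutual and that the problem is central with $0<\Delta<1$. For each $n\ge2$, the profile $s^n$ has the following law. First a random partition of the positions into clans is drawn. Then each clan independently chooses one action for all its members, and a clan of size $k$ chooses $A$ with probability $p^k/(p^k+\bar p^k)$.*

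It follows that the agreement of any $k$ given individuals carries odds of at least $(p/\bar p)^k$, since their clans have at least $k$ members in total. It also follows that a profile with $K$ $A$-players has likelihood ratio $(p/\bar p)^{2K-N}$ between the problem and its mirror. So the head count keeps track of the log likelihood ratio, and imitation stops when this ratio reaches one of two fixed thresholds. The population carries out the sequential probability ratio test of Wald (1945), although no member counts anything. Marshall et al. (2009) found an approximate correspondence of this kind in models of insect colonies.

**Proof.** Let $W(s)=\prod_i p^{s_i}\bar p^{\,1-s_i}$. For a partition $\Pi$, let $1_\Pi(s)$ indicate that $s$ is constant on each block. The claim is that the law of $s^n$ is a nonnegative combination of the measures $W1_\Pi$. This is true in round two, with the partition into singletons. Pairs can be updated one at a time, so it suffices to follow $W1_\Pi$ through a single meeting of $i$ and $j$.

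If $i$ and $j$ are in the same block, nothing changes. Otherwise let $\Pi_i$ result from moving $i$ into the block of $j$, let $\Pi_j$ result from moving $j$ into the block of $i$, and let $\Pi_*$ result from merging the two blocks. Let $c_i=2$ if $\{i\}$ is a block of $\Pi$ and $c_i=1$ otherwise, and define $c_j$ likewise. We show that the new measure is

$$W\cdot\big[\,2p\bar p\,1_\Pi+p\bar p\,(c_i1_{\Pi_i}+c_j1_{\Pi_j})+\Delta^2\,1_{\Pi_*}\big]. \tag{8}$$

A disagreeing pair moves to $AA$ with probability $p^2$, moves to $BB$ with probability $\bar p^2$, and otherwise stays as it is. So at profiles with $s_i\ne s_j$ the new measure is $2p\bar p\,W1_\Pi$, in line with (8).

Now let $s_i=s_j$, and write $s^{(i)}$ for $s$ with coordinate $i$ flipped. The weight $W(s^{(i)})$ times the probability of moving from $s^{(i)}$ to $s$ equals $p\bar p\,W(s)$. So the new measure at $s$ is

$$W(s)\big[1_\Pi(s)+p\bar p\,1_\Pi(s^{(i)})+p\bar p\,1_\Pi(s^{(j)})\big].$$

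At such $s$ we have $1_\Pi(s)+1_\Pi(s^{(i)})=c_i1_{\Pi_i}(s)$, likewise for $j$, and $1_\Pi(s)=1_{\Pi_*}(s)$. As $1-4p\bar p=\Delta^2$, we obtain (8). ∎

Call a population *connected* if, for every nonempty proper set $S$ of positions, almost surely there are infinitely many rounds in which a member of $S$ observes a nonmember. Recall from the introduction that $R_N=\max_\Delta\Delta\,\bar p^N/(p^N+\bar p^N)$.

**Proposition 7** *Assume that sampling is mutual.*

*(a) If all use the same symmetric rule, and this rule is imitative from round three on, then maximal regret is at least $R_N$ in every round.*

*(b) If the population is connected, then the maximal regret $v_n$ of a cautious rule decreases to $R_N$.*

*(c) Let $0<\lambda\le1$ and suppose that $\sum_{i\in S,\,j\notin S}\Pr(\sigma_n(i)=j)\ge\lambda|S|(N-|S|)/N$ for all $S$ and $n$. Then for $n\ge3$,*

$$v_n\le\frac1N+\frac1{\lambda(n-2)} .$$

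Substituting $\Delta=t/(2N)$ shows that $NR_N\to(t^*-1)/2\approx0.139$. The condition in (c) holds with $\lambda=1$ for uniform random matching. Together with (a), Proposition 5 and (7), it shows that regret is then of exact order $1/N+1/n$.

**Proof.** Regret vanishes from round two on under a cautious rule if $\Delta\in\{0,1\}$, and these values do not attain $R_N$. So let $0<\Delta<1$. Let $\tau=\bar p/p$ and $\rho=\tau^2$, and let $K_n$ be the number of $A$-players in round $n$. Suppose that a disagreeing pair moves to $AA$ with probability $\alpha'$ and to $BB$ with probability $\beta'$. Then its meeting multiplies the conditional expectation of $\rho^K$ by

$$1-(1-\rho)(\alpha'-\beta'/\rho). \tag{9}$$

(a) Round one is clear, so take the central problem and $n\ge2$. By symmetry of the rule, $\beta'$ is the probability of moving to $AA$ in the mirror problem. The likelihood ratio of two payoffs is at most $1/\rho$, so $\rho\alpha'\le\beta'$. Hence $\rho^{K_n}$ is a submartingale from round two on.

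The same bound on likelihood ratios applies to choice in round two. A pair that met after round one satisfies $\rho\Pr(AA)\le\Pr(BB)$. So it contributes to $E\rho^{K_2}$ the factor

$$\rho+(1-\rho)\big(\Pr(BB)-\rho\Pr(AA)\big)\ge\tau^2 .$$

An unmatched individual chooses $A$ with probability at most $p$ and contributes a factor of at least $\bar p+p\rho=\tau$. Using convexity of $K\mapsto\rho^K$ we obtain

$$\tau^N\le E\rho^{K_n}\le q_n+(1-q_n)\tau^{2N}.$$

Thus $q_n\ge\tau^N/(1+\tau^N)=\bar p^N/(p^N+\bar p^N)$.

(b) By Lemma 2 we need only consider Bernoulli problems. By (4) and (9), $\rho^K$ is a bounded supermartingale when pairs are updated one at a time, and $E\rho^{K_2}=\tau^N$. So $K$ changes only finitely often. Each meeting of a disagreeing pair changes $K$ with probability at least $\alpha>0$, so there are only finitely many such meetings. By connectedness, all eventually agree.

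Hence $q=\lim q_n$ satisfies $q+(1-q)\tau^{2N}\le\tau^N$, which gives $\Delta q\le R_N$. By (3), $\max\{\Delta q_n,R_N\}$ decreases to $R_N$ at each $(a,b)$. The convergence is uniform by Dini's theorem. Part (a) supplies the lower bound.

(c) Again consider a Bernoulli problem. By Markov's inequality and the supermartingale property,

$$\Pr(K_n\le N/4)\le\rho^{-N/4}\tau^N=\tau^{N/2}\le e^{-\Delta N}.$$

So $Q^n_{AB}\ge\lambda E[K_n(N-K_n)]/N^2\ge\frac\lambda4(q_n-e^{-\Delta N})$. With (3) this gives

$$q_n\le e^{-\Delta N}+\tfrac12e^{-\lambda\Delta(n-2)/4}.$$

Multiply by $\Delta$ and use $te^{-t}\le1/e$. ∎

### 3.4 Alternative Rules

We use the following part of Proposition 3 of Schlag (2004). Suppose that a symmetric linear rule attains equilibrium minimax regret in the infinite population. Then it chooses $A$ with probability $p$ in round two, and from round three it is imitative with $g(0,1)=1$ and $g(1,0)=0$. If the rule does not change after round three, it therefore switches with probability

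$$g(x,y)=(1-x)y+\mu_0(1-x)(1-y)+\mu_1xy \tag{10}$$

for some $\mu_0,\mu_1\in[0,1]$. In the infinite population all values of $\mu_0$ and $\mu_1$ perform equally well. Proportional reviewing, $g=1-x$, has $(\mu_0,\mu_1)=(1,0)$. Proportional observation, $g=y$, has $(0,1)$.

**Proposition 8** *Let $f$ be symmetric and linear with $f^{(n)}=f^{(3)}$ for all $n\ge3$. Suppose that $f$ attains equilibrium minimax regret in every finite population with symmetric sampling in which everyone always observes someone. Then from round three on, whenever someone is observed, $f$ is imitative with $g(x,y)=(1-x)y$.*

For each other rule of the form (10) we construct a population in which an individual strictly gains by sometimes abandoning an action on which she and the observed individual agree. For proportional reviewing and proportional observation, this population is a fixed schedule of mutual meetings.

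**Proof.** In each population below we specify sampling only up to the round of interest. Afterwards it may be any perfect matching.

First take the positions $\{0,1\}^{n-1}$ and let $\sigma_t$ flip coordinate $t$. Up to round $n$, partners have independent histories, so every individual faces the same problem as in the infinite population. As $n$ is arbitrary, $f$ is an equilibrium there. So $f$ has the form (10), and (3) continues to hold. We assume $(\mu_0,\mu_1)\ne(0,0)$ and derive a contradiction.

*The deviation.* Suppose that in round $n$ an individual switches with probability $\varepsilon(1-x)(1-y)$ after agreement and otherwise follows $f$. This changes her regret by $\varepsilon\Delta G$, where

$$G=Q^{n-1}_{AA}(1-a)^2-Q^{n-1}_{BB}(1-b)^2 .$$

The set of decision-problems with $a\ge b$ is weakly compact. Regret and $G$ are continuous on it, being polynomials in finitely many moments. So if $\Delta G<0$ at every problem that maximizes the regret of $f$ in round $n$, then a small $\varepsilon>0$ strictly lowers maximal regret.

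In the populations below, each position chooses $B$ in round $n-1$ with probability $z_{n-1}$. Own and observed action in that round have a covariance $\Gamma\ge0$. By (3), regret in round $n$ equals

$$\Delta z_n+\Delta^2\Gamma. \tag{11}$$

A maximizer of (11) has $0<\Delta<1$, and it maximizes $\Gamma$ among problems with the same $\Delta$. Also $Q^{n-1}_{BB}=z_{n-1}^2+\Gamma>0$. In particular, $G<0$ at any maximizer with $a=1$.

*The population $\mathcal P_d$.* Let $d\ge0$ and $n=d+4$. Positions are vectors $(\xi_1,\xi_2,\eta_3,\dots,\eta_{n-2})$ with $\xi_1,\xi_2\in\{0,1\}$ and $\eta_t\in\{0,1\}^2$. The map $\sigma_1$ flips $\xi_1$. Both $\sigma_2$ and $\sigma_{n-1}$ flip $\xi_2$. For $3\le t\le n-2$, the map $\sigma_t$ flips the first bit of $\eta_t$ if $\xi_2=0$ and the second bit if $\xi_2=1$.

So two individuals meet after round two, separate for $d$ rounds and then meet again. Up to round $t$, the parts of the population with different values of $(\eta_t,\dots,\eta_{n-2})$ have evolved independently. Hence the partners whom the two meet in between are independent of them and of each other.

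Let $X\sim P_A$ and $Y\sim P_B$ be independent, and set

$$\kappa=Eg(X,Y),\qquad \gamma=E\big[g(X,Y)(1-g(Y,X))\big].$$

Here $\gamma$ is the probability that a disagreeing pair moves to $BB$. The covariance of the two individuals' actions in round three is

$$\bar p^2+2p\bar p\gamma-z_3^2=p\bar p(2\gamma+c),\qquad\text{where } c=\bar p\Delta(2-p\Delta).$$

In the meeting after round $t$, having chosen $A$ rather than $B$ raises the probability of choosing $A$ next by $\theta_t=1-\kappa-\Delta(1-z_t)$. As $\kappa+\Delta\le1$, we have $0<\theta_t\le1$. Therefore

$$\Gamma=p\bar p\,(2\gamma+c)\prod_{t=3}^{n-2}\theta_t^2. \tag{12}$$

The two factors in the definition of $\gamma$ are nonnegative, affine in each payoff, nonincreasing in $X$ and nondecreasing in $Y$. So their product is convex in each payoff, and for given means $\gamma$ is largest in the Bernoulli problem. As $\kappa$ depends only on the means, at a maximizer we have, with $m_i=\mu_i(1-\mu_i)$,

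$$\kappa=b(1-a)+\mu_0(1-a)(1-b)+\mu_1ab,\qquad \gamma=b(1-a)+m_0(1-a)(1-b)+m_1ab .$$

Moreover, $(a,b)$ maximizes (12) with these expressions inserted, subject to $a-b=\Delta$.

*Case I: $m_1\ge m_0$ and $m_1>0$.* Take $d=0$, so that a maximizer maximizes $\gamma$ given $\Delta$. Writing $(a,b)=(p+t,\bar p+t)$ we have

$$\gamma=\bar p^2+(m_0+m_1)p\bar p+(m_1-m_0)t-(1-m_0-m_1)t^2 .$$

So at the maximum $t\ge0$ and $\gamma>\bar p^2$. The first inequality gives $p(1-a)\le\bar p(1-b)$. Since $Q^3_{BB}=\bar p^2+2p\bar p\gamma$ and $Q^3_{AA}=p^2+2p\bar p(\gamma+\Delta)$, the second gives

$$\bar p^2Q^3_{AA}-p^2Q^3_{BB}=2p\bar p\,\Delta(\bar p^2-\gamma)<0 .$$

As $b<1$, these together imply $G<0$.

*Case II: $\mu_1<\mu_0\le1-\mu_1$.* Take $d$ large. Since $\Gamma\le z_{n-1}\le\frac12(1-\Delta/2)^{n-3}$, the second term in (11) is $O(n^{-2})$ uniformly. So by (7), maximizers satisfy $n\Delta\to t^*>1$. For large $d$ they therefore have $\Delta\le1/2$ and $dc\ge1$.

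Fix such a $\Delta$, and regard $\kappa$, $\gamma$ and $\Gamma$ as functions of $u=1-a\in[0,1-\Delta]$. The function $\kappa$ is concave because $\mu_0+\mu_1\le1$. Its values at the endpoints are $\mu_1(1-\Delta)$ and $\mu_0(1-\Delta)$. Hence

$$\delta:=\kappa(u)-\kappa(0)\ge(\mu_0-\mu_1)u .$$

Each $\theta_t$ at $u$ is at most $1-\delta\le e^{-\delta}$ times its value at $0$. Let $u>0$.

- If $\mu_1=0$, then $\gamma(0)=\kappa(0)=0$ and $\gamma(u)\le\kappa(u)=\delta$. So $\Gamma(u)/\Gamma(0)\le(1+2\delta/c)\,e^{-2d\delta}<1$, since $dc\ge1$.
- If $\mu_1>0$, then $\gamma(0)=m_1(1-\Delta)\ge m_1/2>0$ and $\gamma(u)\le\gamma(0)+u$. So $\Gamma(u)/\Gamma(0)\le(1+2u/m_1)\,e^{-2d(\mu_0-\mu_1)u}<1$ once $d\,m_1(\mu_0-\mu_1)\ge1$.

Thus every maximizer has $a=1$, and $G<0$.

*Case II′: $(1-\mu_0,1-\mu_1)$ satisfies the condition of Case II.* Replacing each $\mu_i$ by $1-\mu_i$ replaces $g(x,y)$ by $1-g(y,x)$. A mutual meeting under one of these rules thus has the same outcome as a meeting under the other followed by an exchange of the two actions. Start from $\mathcal P_d$ and, after every meeting from the second on, let the two partners exchange their remaining schedules. In the resulting population all $Q^{n-1}_{CD}$ take the same values as in Case II, in every decision-problem. So the same deviation is profitable.

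*Case III: $\mu_0=\mu_1=1$.* Here $g(x,y)=1-x(1-y)$. Take $n=4$ and two blocks, each consisting of two couples. After round one, each position is matched with the corresponding position in the other block. After round two, both members of a couple observe the same uniformly drawn member of the other couple in their block. After round three, the members of each couple observe each other. This satisfies (1).

Let $F$ be the probability of choosing $A$ in round three, given the action and the payoff $y$ observed after round two. Then $F=1-\bar p\,b(1-y)$ if $A$ was observed and $F=p\,a(1-y)$ if $B$ was observed. We have $\Gamma=EF^2-(1-z_3)^2$. By convexity in $y$,

$$EF^2\le p\big[a+(1-a)(1-\bar pb)^2\big]+\bar p(1-b)p^2a^2=p+p^2\bar p\,\Delta a-p\bar p\,b(1-a)(2-\bar pb-pa),$$

with equality in Bernoulli problems. Given $\Delta$, the right side is maximized only at $a=1$. So again $G<0$.

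The cases are exhaustive. If Case I does not apply, then $m_1<m_0$ or $m_0=m_1=0$. If $m_1<m_0$, then $\mu_0$ lies strictly between $\mu_1$ and $1-\mu_1$, so Case II or II′ applies. If $m_0=m_1=0$, then $(\mu_0,\mu_1)$ is $(1,0)$, $(0,1)$ or $(1,1)$, and these are covered by Cases II, II′ and III. ∎

## 4 Conclusion and Outlook

With two actions and symmetric sampling, the minimax regret argument for imitation survives any correlation that cautious imitation itself creates. The indifference found with two individuals is the boundary case of an inequality that holds in every population.

Finite populations also discriminate between rules that an infinite population cannot tell apart. Schlag (1998) singles out proportional imitation among his dominant rules because it switches least. Here, among symmetric linear rules that do not change after round three, its linearization is singled out by individual incentives. Any other imitation rule in this class gives someone, in some population, a reason to stop imitating.

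Two questions remain open. We have not characterized the rules that are equilibria in all populations when they may be nonlinear or keep changing over time. We have also assumed that behavior cannot depend on position. An individual who knows that her neighbor is better informed may want to defer to him when payoffs are tied, and we do not know whether agreement is then still worth two payoffs.

## References

[1] Banerjee, A. and D. Fudenberg (2004), "Word-of-Mouth Learning," *Games Econ. Beh.* **46**, 1–22.

[2] Celis, L. E., P. M. Krafft and N. K. Vishnoi (2017), "A Distributed Learning Dynamics in Social Groups," arXiv:1705.03414.

[3] Fortuin, C. M. and P. W. Kasteleyn (1972), "On the Random-Cluster Model I," *Physica* **57**, 536–564.

[4] Harris, T. E. (1978), "Additive Set-Valued Markov Processes and Graphical Methods," *Ann. Probab.* **6**, 355–378.

[5] Huang, W., P. Strack and O. Tamuz (2024), "Learning in Repeated Interactions on Networks," *Econometrica* **92**, 1–27.

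[6] Lazarsfeld, J. and D. Alistarh (2023), "Simple Opinion Dynamics for No-Regret Learning," arXiv:2306.08670.

[7] Marshall, J. A. R., R. Bogacz, A. Dornhaus, R. Planqué, T. Kovacs and N. R. Franks (2009), "On Optimal Decision-Making in Brains and Social Insect Colonies," *J. R. Soc. Interface* **6**, 1065–1074.

[8] Maruyama, T. (1974), "A Simple Proof that Certain Quantities are Independent of the Geographical Structure of Population," *Theor. Pop. Biol.* **5**, 148–154.

[9] Savage, L. J. (1951), "The Theory of Statistical Decision," *J. Amer. Stat. Assoc.* **46**, 55–67.

[10] Schlag, K. H. (1998), "Why Imitate, and if so, How? A Boundedly Rational Approach to Multi-Armed Bandits," *J. Econ. Theory* **78**, 130–156.

[11] Schlag, K. H. (2004), *Imitation and Minimax Regret*, Mimeo, European University Institute.

[12] Su, L., M. Zubeldia and N. Lynch (2019), "Collaboratively Learning the Best Option on Graphs, Using Bounded Local Memory," arXiv:1811.03968.

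[13] Wald, A. (1945), "Sequential Tests of Statistical Hypotheses," *Ann. Math. Stat.* **16**, 117–186.
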